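# The node memory needed to replace symmetric edge embeddings in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network (GNN) that keeps embeddings on edges can be much shallower than one that keeps them only on nodes. We ask how large node embeddings must be to remove this advantage when the edge network is permutation-equivariant, and whether extra layers can compensate for smaller embeddings. The answer is a threshold. For constant-depth networks with $b$-bit edge embeddings on graphs with $n$ edges, node embeddings of $O(2^b\log n)$ bits need one extra layer. Once $b$ is a large enough constant, reducing this memory by a constant factor can force $n^{1-\varepsilon}$ layers, and $n\operatorname{polylog} n$ layers always suffice. For $R$-layer edge networks with max pooling, the threshold is $\Theta(Rb)$ bits. Below it, checking a vertex coloring takes exponentially more layers. This last gap survives even if nodes are given private memory of any size independent of the graph.

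## 1 Introduction

A message-passing GNN can store its intermediate results on the nodes of the input graph or on its edges. Rohatgi et al. (2024) compared these designs by treating a layer as a round of communication and an embedding as a memory with a fixed number of bits. On graphs with $O(n)$ edges, they found tasks that edge protocols solve in constant depth, while node protocols with depth $T$ and $B$ bits require $TB=\Omega(\sqrt n)$. On the complete graph $K_n$ they obtained $TB=\Omega(n)$.

These bounds suggest that depth and memory are interchangeable, so that halving the memory doubles the depth. They are proved by counting the bits that must pass through a set of vertices, and such a count depends only on the product $TB$.

Trained GNNs are usually *symmetric*: all edges use the same update, which ignores the order of their neighbors. For this class, the overview of Rohatgi et al. (in the October 2024 version) announces an $\Omega(\sqrt n)$ separation with $O(1)$ bits per edge, but the corresponding Theorem 4 uses $O(\log n)$ bits. The difference matters. A symmetric edge protocol with constant depth and memory can always be simulated with $TB=O(\log n)$ (Proposition 9 below). Thus no polynomial lower bound on $TB$ can hold for all $B$. This leads to our question:

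> *How many bits of node memory replace a symmetric edge embedding, and what happens to the depth if the nodes have somewhat fewer?*

We show that:

- *For symmetric protocols*, $b$ bits per edge correspond to $\Theta(2^b\log n)$ bits per node. Across a constant-factor range of node memory, the required depth rises from three to nearly linear. In particular, the announced constant-memory separation is true, even with $n^{1-\varepsilon}$ in place of $\sqrt n$.
- *For max-pooled protocols*, $R$ layers of $b$ bits per edge correspond to $\Theta(Rb)$ bits per node. Below this threshold the depth can be exponential in $Rb$, for an explicit task.

## 2 Overview of results

### 2.1 A memory threshold for symmetric edge protocols

All our lower bounds allow each node to use its own arbitrary update function in each round. Our first result nearly determines the worst-case depth on both sides of the threshold.

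**Theorem (Informal).** *Fix $\varepsilon>0$ and a sufficiently large constant $b$. Consider the tasks solved by two-round, $b$-bit symmetric edge protocols on graphs with $O(n)$ edges. There are absolute constants $c,C>0$ such that, for node protocols with $B$ bits:*

- *If $B\ge C2^b\log n$, every such task can be solved in three rounds.*
- *If $B\le c\varepsilon2^b\log n$, some such task needs $\Omega(n^{1-\varepsilon}/B)$ rounds.*
- *If $B$ exceeds a constant depending on $b$, every such task can be solved in $n\operatorname{polylog}n$ rounds.*

The formal statements are Proposition 9, Theorem 1 and Theorem 10, respectively.

Hubs have a different role in our lower bound than in earlier ones, since the task requires nothing to be routed through them. A node can ordinarily enlarge its memory by writing on its neighbors and later reading them all at once. We prevent this by making almost all its neighbors hubs, each shared among too many nodes to store anything useful for most of them.

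### 2.2 An explicit separation for max pooling

The task above uses a randomly chosen table, and its edge protocol aggregates counts of logarithmic length. Our second result needs neither. Each vertex must report whether it lies on a monochromatic edge of a given colored subgraph.

**Theorem (Informal).** *With $q$ colors, a max-pooled edge protocol solves this task in $\log q+2$ rounds with four bits. On a graph with $O(q^3)$ edges, node protocols need $TB4^B\ge q/4$.*

The formal result is Theorem 5, which also covers larger edge embeddings.

**The effect of private memory.** One might try to close the gap by letting each node keep extra state that its neighbors cannot read, such as all its earlier embeddings. Theorem 8 shows that $q/2^B$ rounds are still needed on sufficiently large graphs. More generally, it determines the worst-case depth of checking *any* pairwise constraint in this model, up to an additive $\log q+1$. The graphs in that theorem come from Ramsey theory and are extremely large.

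## 3 Related Works

**Depth and width of GNNs:** The closest work is Rohatgi et al. (2024), whose models we use. Loukas (2020a,b) proved lower bounds on depth and width through distributed computing and communication complexity. Those arguments bound the information crossing a cut, and they remain valid if nodes remember everything they receive. Our lower bounds fail in that setting. Following the connection to the Weisfeiler–Lehman test (Xu et al., 2019), Aamand et al. (2022) showed that logarithmic message size is necessary and sufficient for its randomized simulation.

**Communication with bounded space:** Two-party protocols with limited memory were studied by Beame et al. (1994), Brody et al. (2013), Papakonstantinou et al. (2014), and Arunachalam and Podder (2021). Our two-party steps use counting arguments familiar from that literature, including the subfunction counting of Nečiporuk (1966). Our contribution is to make them apply in a network, where a node reads polynomially many bits in every round. Ben Basat et al. (2025) study CONGEST with bounded memory, generally at least the maximum degree. Their lower bounds concern clique listing and the simulation of streaming algorithms at one node.

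**Ramsey methods for lower bounds:** Naor and Stockmeyer (1995) used Ramsey's theorem to limit the usefulness of node identifiers. Ramsey arguments in multiparty communication go back to Chandra et al. (1983), and Verbitsky (1996) used combinatorial lines to analyze parallel repetition. Section 7 draws on these ideas, treating the successive rounds of a single node as different players.

## 4 Setup

**Notation.** As in Rohatgi et al., the graph $G=(V,E)$ has a loop at every vertex, so $|V|\le|E|$. Let $N(v)$ be the set of neighbors of $v$, including $v$, and let $M(v)$ be the set of edges containing $v$. Write $\deg(v)=|M(v)|=|N(v)|$ and $\Delta=\max_v\deg(v)$. An input is a map $I:E\to\Phi$ into a finite alphabet. A task specifies one output bit per vertex for each admissible input. Multisets are written $\{\!\{\cdot\}\!\}$, and $\log$ has base two.

**Definition 1 (Node protocol).** A node protocol with $T\ge1$ rounds and $B\ge1$ bits maintains states $P_t(v)\in\{0,1\}^B$, starting from $P_0\equiv0$, by
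$$P_t(v)=f_{t,v}\big((P_{t-1}(w))_{w\in N(v)},\,(I(e))_{e\in M(v)}\big).$$
The functions $f_{t,v}$ are arbitrary. Vertex $v$ outputs the first bit of $P_T(v)$.

In a protocol with $S$ *private bits*, each vertex also has an $S$-bit register, initially zero, which only its own update reads and rewrites. Unless stated otherwise, $S=0$.

**Definition 2 (Symmetric edge protocol).** A symmetric edge protocol with $R$ rounds and $b$ bits maintains states $P_t(e)\in\{0,1\}^b$, starting from $P_0\equiv0$. Put $Q_t(v)=\{\!\{P_t(e):e\in M(v)\}\!\}$. The edge $e=\{u,v\}$ is updated by
$$P_t(e)=f_t\big(I(e),\,P_{t-1}(e),\,\{\!\{Q_{t-1}(u),Q_{t-1}(v)\}\!\}\big),\tag{1}$$
and vertex $v$ outputs $\tilde f(Q_R(v))$.

Apart from the private bits, these are the definitions of Rohatgi et al. We also keep track of the size of the aggregated values.

**Definition 3 (Pooling).** A symmetric edge protocol has *$A$-bit pools* if, on multisets of at most $\Delta$ states, $f_t$ and $\tilde f$ depend on each multiset $Q$ only through some value $\pi(Q)\in\{0,1\}^A$. It is *max-pooled* if $\pi$ is the coordinatewise maximum.

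A max-pooled protocol has $b$-bit pools. Every symmetric protocol has $2^b\lceil\log(\Delta+1)\rceil$-bit pools, because a multiset is determined by its multiplicities.

## 5 Depth separation for symmetric protocols with constant memory

**Theorem 1 (Main).** *Let $0<\varepsilon<1$, and let $b,n\in\mathbb N$ be such that $r:=2^b-1$ satisfies $8/\varepsilon\le r\le n^{\varepsilon/4}$. There are a graph $G$ with $O(n)$ edges and a function $g:\{0,1\}^E\to\{0,1\}^V$ with the following properties.*

1. *If a node protocol computes $g$ with $T$ rounds and $B\le\frac{\varepsilon}{16}\,r\log n$ bits, then $TB\ge n^{1-\varepsilon}/25$.*
2. *A symmetric edge protocol computes $g$ with two rounds and $b$ bits.*

For example, five bits per edge give an $\Omega(\sqrt n)$ depth separation from constant-memory node protocols. For any constants $C$ and $\varepsilon$, some constant $b$ gives the bound in Part 1 against all node protocols with at most $C\log n$ bits.

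The graph consists of many adjacent pairs of *clients*, all joined to a small set of hubs. The inputs around a client define its *signature*, and each pair must evaluate a function of its two signatures. The edge between the two clients sees both signatures at once. For the lower bound, we show that a typical pair gains little from the hubs, and that a pair on its own needs many rounds.

**Removing the hubs:** We use a standard maximal inequality.

**Lemma 2.** *Let $L>0$ and $k\le2^L$. Suppose that each of $Y_1,\dots,Y_k$ is an average of $m$ independent $\{0,1\}$-valued variables and has mean at most $\rho$. Then, however the $Y_i$ depend on one another,*
$$\mathbb E\max_iY_i\le\rho+0.6\sqrt{L/m}.$$

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\theta(Y_i-\rho)}\le e^{\theta^2/(8m)}$ for $\theta>0$. Summing over $i$ and applying Jensen's inequality yields
$$\mathbb E\max_i(Y_i-\rho)\le \frac{L\ln2}{\theta}+\frac{\theta}{8m}.$$
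Take $\theta=\sqrt{8mL\ln2}$, and note that $\sqrt{(\ln2)/2}<0.6$. ∎

Fix a node protocol and a set $K\subseteq V$. A *transcript* $\sigma\in\{0,1\}^{TB|K|}$ lists a state for each vertex of $K$ at each time $1,\dots,T$. For a component $C$ of $G-K$, the *$\sigma$-frozen run* of $C$ applies the protocol's updates on $C$, taking the states of $K$ from $\sigma$. This run is defined whether or not $\sigma$ is the true transcript. It depends only on $\sigma$ and the inputs on edges meeting $C$.

**Lemma 3.** *Let $C_1,\dots,C_m$ be distinct components of $G-K$, let $u_j\in C_j$, and let $E_j$ be the set of edges meeting $C_j$. Let $I$ be a random input whose restrictions $I|_{E_j}$ are independent, and let $\gamma_j$ be a bit determined by $I|_{E_j}$.*

*Suppose that, for every fixed $\sigma$ and $j$, vertex $u_j$ outputs $\gamma_j$ in the $\sigma$-frozen run with probability at most $\rho$. Then, in the true run, the expected fraction of $j$ for which $u_j$ outputs $\gamma_j$ is at most*
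$$\rho+0.6\sqrt{TB|K|/m}.$$

*Proof.* Let $Y_\sigma$ be the fraction of correct outputs in the $\sigma$-frozen runs. For fixed $\sigma$, it is an average of $m$ independent indicators and has mean at most $\rho$. By induction on time, the true run agrees on every $C_j$ with the run frozen to the true transcript. The true fraction is therefore at most $\max_\sigma Y_\sigma$. Apply Lemma 2 with $L=TB|K|$. ∎

**Remark.** Lemma 2 of Rohatgi et al. also counts transcripts of $K$. There, the count limits the number of output patterns. Here, we treat the transcript as advice shared by many independent instances, in the spirit of the help bits of Nisan et al. (1999).

**A hard function for one pair:** Suppose that a vertex $u\notin K$ has exactly one neighbor outside $K\cup\{u\}$. Once $\sigma$ and $I|_{M(u)}$ are fixed, its updates form a sequence of $T$ maps $\{0,1\}^{2B}\to\{0,1\}^B$. Their arguments are the states of $u$ and of that neighbor. Call such a sequence a *program*. There are $2^L$ programs, where
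$$L=TB4^B.\tag{2}$$

Let $X,Y$ be sets of size $q$, and assign a program to each of their elements. For $(x,y)\in X\times Y$, run the two programs against each other from the zero states, and record the first bit of the final state of the program for $x$. Call a matrix in $\{0,1\}^{X\times Y}$ *$(T,B)$-realizable* if it arises in this way.

**Lemma 4.** *There is a matrix $\Gamma\in\{0,1\}^{X\times Y}$ such that, for all $T,B\ge1$, every $(T,B)$-realizable matrix agrees with $\Gamma$ on at most a fraction $\frac12+\sqrt{TB4^B/q}$ of the entries.*

*Proof.* Choose $\Gamma$ uniformly at random. Fix $T,B$, and let $L$ be as in (2). There are at most $2^{2qL}$ realizable matrices. By Hoeffding's inequality, each has agreement above $\frac12+\sqrt{L/q}$ with probability at most $e^{-2qL}$. Since $L\ge4TB$, the probability of failure for this pair $(T,B)$ is at most
$$(2/e)^{2qL}\le(2/e)^{8TB}\le10^{-(T+B-1)}.$$
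The sum over all $T,B\ge1$ is $10/81<1$. ∎

*Proof of Theorem 1.* Put $s=\lfloor n^{\varepsilon/4}\rfloor$ and $m=\lceil n/(rs)\rceil$. Then $rs\le n^{\varepsilon/2}\le\sqrt n\le m$.

The set $K$ of hubs consists of classes $K_1,\dots,K_r$, each of size $s$. Attach $i$ pendant leaves to every hub in $K_i$. For each $j\in[m]$, add clients $u_j,w_j$, joined to each other and to every hub. The graph has $O(mrs+r^2s)=O(n)$ edges. Counting loops, leaves have degree $2$, clients have degree $rs+2$, and hubs in $K_i$ have degree $2m+i+1$. These numbers are all distinct.

The signature of a client $v$ is the vector $\operatorname{sig}(v)\in\{0,\dots,s\}^r$ given by
$$\operatorname{sig}(v)_i=\sum_{h\in K_i}I(\{v,h\}).$$
Choose disjoint sets $X,Y$ of signatures, each of size
$$q=\lfloor(s+1)^r/2\rfloor\ge n^{\varepsilon r/4}/3.$$
Take $\Gamma$ from Lemma 4. Extend it to $Y\times X$ by symmetry, and to all other pairs of signatures by zero. In particular, $\Gamma$ vanishes on the diagonal. Define
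$$g(I)_{u_j}=g(I)_{w_j}=\Gamma(\operatorname{sig}(u_j),\operatorname{sig}(w_j)),$$
and let all other outputs be zero.

For Part 1, fix for each signature one assignment to a client's hub edges that produces it. Independently for each $j$, give $u_j$ the assignment for a uniform element of $X$, and give $w_j$ the assignment for an independent uniform element of $Y$. Set all remaining inputs to zero.

Each pair $\{u_j,w_j\}$ is a component of $G-K$. In a frozen run, the program of each client is determined by its own signature. The output of $u_j$, as a function of the two signatures, is therefore a $(T,B)$-realizable matrix. By Lemmas 3 and 4, the expected fraction of the vertices $u_j$ that answer correctly is at most
$$\frac12+\sqrt{\frac{TB4^B}{q}}+0.6\sqrt{\frac{TBrs}{m}}.$$
The assumptions on $B$ and $r$ give $q/4^B\ge n^{\varepsilon r/8}/3\ge n/3$. Also, $m/(rs)\ge n/(rs)^2\ge n^{1-\varepsilon}$. Since $\sqrt3+0.6<2.5$, the expected fraction is at most
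$$\frac12+\frac52\sqrt{\frac{TB}{n^{1-\varepsilon}}}.\tag{3}$$
For a protocol that computes $g$, the fraction is one. Hence $TB\ge n^{1-\varepsilon}/25$.

For Part 2, identify the edge states with $\{0,\dots,r\}$. In each round, an edge learns the degrees of its endpoints from the sizes of the two multisets in (1).

- In round one, an edge with input $1$ that joins a client to a hub in $K_i$ takes state $i$. All other edges take state $0$. Now $\operatorname{sig}(v)_i$ is the multiplicity of $i$ in $Q_1(v)$, for every client $v$.
- In round two, an edge whose endpoints are both clients takes the value of $\Gamma$ on their signatures. This is well defined because $\Gamma$ is symmetric, and it is zero on loops. All other edges take state $0$.

A vertex outputs $1$ exactly when an incident edge has state $1$. This computes $g$. ∎

**Remark.** Inequality (3) holds under a fixed input distribution, so it extends to randomized protocols by fixing their coins. Below the memory threshold, protocols with $TB=o(n^{1-\varepsilon})$ have a vanishing advantage over guessing at the vertices $u_j$.

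## 6 Depth separation under max pooling

We next give an explicit task for which the pools, as well as the edge states, can have constant size.

**The coloring task.** Fix $\ell,p\ge1$, and put $q=2^{\ell p}$. Start from a loopless *base graph* $H$. To each base vertex $v$, attach a path $v,v^0,\dots,v^\ell$, called its *tail*, with consecutive edges $e_{v,0},\dots,e_{v,\ell}$. Then add all loops. Admissible inputs have the following form:

- The edge $e_{v,i}$ carries the residue $i\bmod3$ and a block $z_{v,i}\in\{0,1\}^p$, where $z_{v,0}=0$.
- Each base edge is marked *on* or *off*.
- Loops carry a blank symbol.

The *color* of $v$ is $z_v=(z_{v,1},\dots,z_{v,\ell})$, which we identify with an element of $[q]$. A base vertex $u$ must output $1$ exactly when some base edge $\{u,v\}$ is on and has $z_u=z_v$. The other vertices output $0$. For constant $p$, the input alphabet has constant size.

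**Theorem 5.** *The coloring task has the following properties.*

1. *For $H=K_{q,q^2}$, which gives a graph with $O(q^3)$ edges, every node protocol that solves it has $TB4^B\ge q/4$.*
2. *A single max-pooled edge protocol with $R=\ell+2$ rounds and $b=3p+1$ bits solves it for every base graph.*

Here $\log q\ge Rb/12$. A node protocol with $B\le Rb/48$ therefore needs $TB\ge\sqrt q/4$, and hence $T=2^{\Omega(Rb)}$. With $B=Rb$, Proposition 9 gives depth $R+1$. Taking $p=1$ and writing $n$ for the number of edges, we obtain depth $O(\log n)$ for four-bit edge protocols and $\Omega(n^{1/3})$ for constant-memory node protocols.

The idea of the lower bound is that a vertex must use its color as an address into a table stored on its incident edges. It has too little memory to hold the address, so its program must encode much of the table.

**Claim 6.** *For $H=K_{q,q^2}$, there is an input distribution under which every node protocol answers correctly at an expected fraction at most $\frac12+2^B\sqrt{TB/q}$ of the vertices on the larger side.*

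*Proof.* Let $K$ be the smaller side, and give its $q$ vertices fixed, distinct colors. Independently for each vertex $u$ on the larger side, choose a uniform color $z\in[q]$ and an independent uniform string $x\in\{0,1\}^q$. Turn on the edge from $u$ to the vertex of $K$ with color $a$ exactly when $x_a=1$. The correct output at $u$ is $x_z$.

The vertex $u$ and its tail form a component of $G-K$. Fix a transcript $\sigma$. The only neighbor of $u$ outside $K\cup\{u\}$ is $u^0$, and the input on $e_{u,0}$ is fixed. Thus $u$ runs a program $\Pi(x)$ that does not depend on $z$. The update maps of $u^0,\dots,u^\ell$ depend on $z$ but not on $x$. The frozen output therefore has the form $o(\Pi(x),z)$, where $o(\Pi,z)$ is defined for every program $\Pi$.

For a fixed program $\Pi$, the quantity
$$Y_\Pi=\frac1q\sum_{a\in[q]}\mathbf 1[o(\Pi,a)=x_a]$$
is an average of $q$ independent fair bits. By (2) and Lemma 2, the frozen run succeeds with probability
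$$\mathbb E_xY_{\Pi(x)}\le\mathbb E_x\max_\Pi Y_\Pi\le\tfrac12+0.6\cdot2^B\sqrt{TB/q}.$$
Lemma 3, with $|K|=q$ and $m=q^2$, adds $0.6\sqrt{TB/q}$. Finally, $0.6(2^B+1)\le2^B$ because $B\ge1$. ∎

**Claim 7.** *The edge protocol in Part 2 of Theorem 5 exists.*

*Proof.* A state consists of a flag and three $p$-bit slots, indexed modulo $3$. The edge $e_{v,i}$ uses only slot $i\bmod3$, base edges use only the flag, and loops use nothing. Unused bits remain zero.

In round one, each tail edge loads its block, and each base edge raises its flag if it is on. Every later round performs two updates.

- The edge $e_{v,i}$ takes the maximum of its two endpoint pools and copies slot $(i+1)\bmod3$ into its own slot. Among the edges meeting it, only $e_{v,i+1}$, if present, uses that slot. Thus the blocks move one step toward $v$.
- A base edge lowers its flag if its two endpoint pools differ in slot $0$.

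Both rules are symmetric in the endpoints. After round $t\le\ell+1$, slot $0$ of the pool at a base vertex $v$ equals $z_{v,t-1}$. After round $\ell+2$, a flag is therefore raised exactly on the base edges that are on and monochromatic. Each vertex outputs the flag of its pool. ∎

*Proof of Theorem 5.* Part 1 follows from Claim 6, since a correct protocol has success fraction one. Part 2 is Claim 7. ∎

## 7 Depth separation under private node memory

On the inputs used in Claim 6, a vertex with $\log q$ private bits could store its color and answer quickly. We now show that private memory does not remove the separation on general graphs.

Take $p=1$, so $q=2^\ell$, and let all base edges be on. For a relation $\mathcal C\subseteq[q]^2$, *checking $\mathcal C$* means that a base vertex $u$ outputs $1$ exactly when $(z_u,z_v)\in\mathcal C$ for some neighbor $v$ in $H$. As before, the other vertices output $0$. One can think of $\mathcal C$ as the forbidden pairs of a graphical model with hard constraints.

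**Definition 4 (Cover number).** A map $\phi:[q]\to\{0,1\}^B$ *certifies* the pair $(a,c)$ if $(a,c')\in\mathcal C$ for every $c'$ with $\phi(c')=\phi(c)$. Let $\kappa_B(\mathcal C)$ be the least number of maps that together certify every pair in $\mathcal C$.

**Theorem 8.** *Let $\mathcal C\subseteq[q]^2$, $B\ge1$ and $S\ge0$.*

1. *There is a base graph on which every node protocol that checks $\mathcal C$ with $B$ bits and $S$ private bits needs at least $\kappa_B(\mathcal C)$ rounds.*
2. *For every base graph, some node protocol checks $\mathcal C$ with $B$ bits, $\ell+1$ private bits and $\kappa_B(\mathcal C)+\ell+1$ rounds.*

When $\mathcal C$ is equality, $\phi$ certifies $(a,a)$ only if $a$ is alone in its fiber. Hence $\kappa_B(\mathcal C)\ge2^{\ell-B}$. The four-bit edge protocol of Claim 7 still takes only $\ell+2$ rounds.

We use two classical results.

- *Ramsey (1930).* For all $d,k,w$ and all sufficiently large $m$, every partition of the $d$-subsets of $[m]$ into $k$ classes has a $w$-element set whose $d$-subsets all lie in one class.
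- *Hales and Jewett (1963).* For every finite nonempty $\Sigma$, every $k$ and all sufficiently large $d$, every partition of $\Sigma^d$ into $k$ classes has a line inside one class. A *line* is a set $\{y(c):c\in\Sigma\}$, where $y$ is a word over $\Sigma\cup\{*\}$ containing $*$, and $y(c)$ replaces every $*$ by $c$.

*Proof of Theorem 8.* Write $\kappa=\kappa_B(\mathcal C)$. Part 1 is trivial for $\kappa\le1$. Otherwise, since protocols can be padded with idle rounds, it suffices to rule out $T=\kappa-1$.

Choose $d$ large enough for the Hales–Jewett theorem with $2^{(B+S)T(\ell+2)}$ classes and every alphabet of size at most $q$. The base graph has hubs $1,\dots,m$, with $m$ chosen below. For each $a\in[q]$ and each $d$-subset $D$ of the hubs, it has a client $(a,D)$ adjacent to $D$. We always give this client color $a$. Suppose that a $T$-round protocol checks $\mathcal C$ on this graph.

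*Step 1: find clients with identical updates.* The *rule* of a client is the list of all update maps of the client and its tail, with their fixed inputs substituted and its hubs listed in increasing order. The number of possible rules does not depend on $m$. Classify each $D$ by the rules of the $q$ clients $(a,D)$. For large enough $m$, Ramsey's theorem gives a set $W$ of $qd\,2^{BTq}$ hubs such that, for each $a$, all clients $(a,D)$ with $D\subseteq W$ have the same rule.

*Step 2: find hubs with identical behavior.* Split $W$ into consecutive blocks of $q$ hubs, and color the hubs of each block $1,\dots,q$. Color the other hubs arbitrarily, and run the protocol on this one input. Each block defines maps $\phi_0,\dots,\phi_{T-1}$, where $\phi_t(c)$ is the $B$-bit state at time $t$ of its hub of color $c$. There are at most $2^{BTq}$ such lists, so some $d$ blocks define the same maps.

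For $y\in[q]^d$, let $D_y$ contain the hub of color $y_i$ from the $i$th of these blocks, for each $i$. In round $t+1$, the client $(a,D_y)$ reads the hub states
$$(\phi_t(y_1),\dots,\phi_t(y_d)).\tag{4}$$

*Step 3: find a client that misses a conflict.* Since $T<\kappa$, some pair $(a,c)\in\mathcal C$ is certified by none of these maps. Let $\Sigma=\{c':(a,c')\notin\mathcal C\}$. For each $0\le t<T$, there is then a color $c_t\in\Sigma$ with $\phi_t(c_t)=\phi_t(c)$.

Classify each word $y\in\Sigma^d$ by the states and private registers of $(a,D_y)$ and its tail at times $1,\dots,T$. By the choice of $d$, some line $\{y(c'):c'\in\Sigma\}$ lies in one class. Write $\tau_t$ for the common configuration at time $t$, with $\tau_0=0$.

We claim that the client $(a,D_{y(c)})$ and its tail also have configuration $\tau_t$ at every time $t$. This holds at time zero. Suppose that it holds at time $t<T$. The clients $(a,D_{y(c)})$ and $(a,D_{y(c_t)})$ then have the same configuration and the same rule. By (4), they read the same hub states. Both therefore move to $\tau_{t+1}$, which proves the claim.

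It follows that $(a,D_{y(c)})$ and $(a,D_{y(c_0)})$ give the same output. The first has a neighbor of color $c$ and must output $1$. All base neighbors of the second have colors in $\Sigma$, so it must output $0$. This contradiction proves Part 1.

For Part 2, let $\phi_1,\dots,\phi_\kappa$ certify all pairs in $\mathcal C$. Each tail vertex $v^i$ with $i<\ell$ loads $z_{v,i+1}$ in round one, and afterwards copies the state of $v^{i+1}$. The base vertex $v$ records the arriving bits privately and knows its color in round $\ell+1$. In round $\ell+j$, for $j\in[\kappa]$, it takes state $\phi_j(z_v)$.

In round $\ell+j+1$, a base vertex $u$ raises a private flag if some base neighbor has a state whose entire preimage under $\phi_j$ lies in $\{c:(z_u,c)\in\mathcal C\}$. A raised flag always indicates a true conflict, and every conflict is detected by a map that certifies it. In the last round, base vertices output their flags and the other vertices output $0$. ∎

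## 8 Limits on the separations

The memory thresholds in Theorems 1 and 5 are optimal up to constant factors, for fixed $\varepsilon$. The simulation that shows this reconstructs an edge state from the histories of its endpoints. This idea underlies Theorem 7 of Rohatgi et al. and related simulations of Hella et al. (2015). We only add a count of the bits.

**Proposition 9.** *Suppose that a symmetric edge protocol has $R$ rounds, $b$ bits and $A$-bit pools. Its output can be computed by a node protocol with $R+1$ rounds and $RA$ bits. It can also be computed with $R+1$ rounds, $A$ bits and $\Delta b$ private bits.*

*Proof.* Write $\pi_t(v)=\pi(Q_t(v))$. Iterating (1) shows that $P_t(\{u,v\})$ is determined by $I(\{u,v\})$ and the values $\pi_0,\dots,\pi_{t-1}$ at $u$ and $v$.

In the first simulation, vertex $v$ holds $\pi_0(v),\dots,\pi_{t-1}(v)$ after round $t\le R$. This is possible for $t=1$, because $\pi_0(v)$ depends only on $\deg(v)$. In round $t+1$, vertex $v$ reads its neighbors' lists and reconstructs $P_t(e)$ for every $e\in M(v)$. It appends $\pi_t(v)$ if $t<R$, and outputs $\tilde f(Q_R(v))$ if $t=R$.

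In the second simulation, after round $t\le R$, vertex $v$ has state $\pi_{t-1}(v)$ and privately stores $(P_{t-1}(e))_{e\in M(v)}$. One application of (1) to each incident edge advances this invariant, and gives the output in the last round. ∎

The second simulation shows why the graph in Theorem 8 must depend on $S$.

Our last result shows that, for constant $R$ and $b$, the exponent in Theorem 1 cannot be raised above one against node protocols with a sufficiently large constant memory.

**Theorem 10.** *For all constants $R,b$, there is a constant $B_0$ with the following property. On any graph with at most $n$ edges, where $n\ge2$, every symmetric edge protocol with $R$ rounds and $b$ bits can be simulated by a node protocol with $B_0$ bits and $O(n\log^{3R+2}n)$ rounds.*

With constant memory per vertex, the graph can store the histories of a $1/\log n$ fraction of its vertices, each close to its owner. We process two such batches at a time, and recompute their histories whenever they are needed. Each level of this recursion costs a polylogarithmic factor. The proof is in Appendix A.

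## 9 Conclusions and future work

For symmetric architectures, the cost of replacing edge embeddings is not governed by the product of depth and memory. Nodes that can hold the history of their pools need one extra layer. With a constant factor less memory, the depth can rise from constant to nearly linear, or from $R+1$ to exponential in $R$.

Three questions remain. First, the matrix $\Gamma$ in Theorem 1 is not explicit, and our explicit separation uses logarithmic edge depth. We do not know an explicit polynomial separation with constant edge depth and memory in the symmetric model. Second, we do not know whether the coloring bound of Theorem 8 holds on graphs of size polynomial in $q$. Third, the constant factors in both memory thresholds are undetermined.

## Appendix A: Omitted Proofs from Section 8

*Proof of Theorem 10.* Components can run in parallel, so assume that $G$ is connected. Put $k=|V|\le n$ and $\lambda=\lceil\log(k+1)\rceil\le k$. Implicit constants may depend on $R$ and $b$.

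Let $h_t(v)$ list the multiplicities of all states in $Q_0(v),\dots,Q_t(v)$. It consists of $O(1)$ integers, each at most $\deg(v)$, which we write as $\lambda$-bit words. By (1), $P_t(\{u,v\})$ is determined by $I(\{u,v\})$, $h_{t-1}(u)$ and $h_{t-1}(v)$.

Divide each node state into $O(1)$ one-bit registers. There is a separate group for each level $0,\dots,R+1$, a group of scratch registers, and an output register. In each round, one vertex rewrites one register, and everything else stays unchanged. The schedule does not depend on the input, so it can be built into the functions $f_{t,v}$. Using scratch registers, a bit can be copied over distance $D$ in $O(D+1)$ rounds. No scratch value is needed across a recursive call.

**Workspaces.** The vertices of any connected graph have a cyclic order in which consecutive vertices are at distance at most three (Sekanina, 1960). Fix such an order $v_0,\dots,v_{k-1}$. The *workspace* of $v_i$ consists of $v_i,\dots,v_{i+\lambda-1}$, with indices modulo $k$. It lies within distance $3\lambda$ of $v_i$, and stores a word by placing one bit on each of its vertices.

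Partition the vertices into $\lambda$ *batches* according to $i\bmod\lambda$. Each batch has at most $2k/\lambda$ members. For one batch, the integer intervals $[i,i+\lambda-1]$ are disjoint and lie in $[0,2k)$. Hence each vertex belongs to at most two workspaces of that batch. With $O(1)$ registers per vertex, we can therefore store $O(1)$ words for every member of two batches at once.

**Evaluating an edge.** Suppose that $h_{t-1}(u)$ and $h_{t-1}(v)$ are stored in the workspaces of adjacent vertices $u,v$, named so that $\deg(u)\le\deg(v)$. Each integer in these histories fits in $\lceil\log(\deg(v)+1)\rceil\le|N(v)|$ bits. Copy these bits into scratch registers on $N(v)$, using $O(1)$ registers per vertex. This takes $O(\lambda^2)$ rounds. Vertex $v$ now sees both histories and the input on the edge, so it can compute $P_t(\{u,v\})$. In the same way, $v$ can evaluate any Boolean function of a history $h_t(v)$ stored in its workspace.

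**The recursion.** We construct a procedure $\mathsf{Bit}(t,j)$ that leaves bit $j$ of $h_t(v)$ in a level-$t$ result register at every vertex $v$. It changes only scratch registers and registers of levels at most $t$.

For $t=0$, these bits depend only on the graph and can be written in $k$ rounds. For $t\ge1$, do the following for each batch $U$, keeping all workspace data at level $t$.

1. In the workspace of each $u\in U$, set $2^b$ counters to zero, one for each edge state.
2. For each batch $U'$:
   - Call $\mathsf{Bit}(t-1,j')$ for each of the $O(\lambda)$ positions $j'$. After each call, copy the result bits of the members of $U$ and $U'$ into their workspaces. This loads their histories $h_{t-1}$.
   - For each $u\in U$ and $v\in U'\cap N(u)$, evaluate $P_t(\{u,v\})$. To each counter of $u$, add the indicator that this edge has the corresponding state. Propagating the carries along the workspace takes $O(\lambda)$ rounds.
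3. The workspace of each $u\in U$ now contains $h_{t-1}(u)$ and the multiplicities in $Q_t(u)$, which together form $h_t(u)$. Copy bit $j$ to the result register of $u$.

Let $\tau_t$ be the maximum running time of $\mathsf{Bit}(t,j)$ over $j$. There are $O(\lambda^3)$ recursive calls, each followed by $O(k)$ rounds of copying. Every edge is evaluated at most twice. Therefore
$$\tau_t=O\big(\lambda^3(\tau_{t-1}+k)+n\lambda^2\big),$$
and so $\tau_R=O(n\lambda^{3R})$.

Finally, for each batch, use $O(\lambda)$ calls to $\mathsf{Bit}(R,\cdot)$ to load the histories $h_R$ into its workspaces at level $R+1$. Each member $v$ then evaluates $\tilde f(Q_R(v))$ and stores it in its output register. The total number of rounds is $O(\lambda^2(\tau_R+k))=O(n\log^{3R+2}n)$. ∎
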